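# Converse theorems for unbiased quasi-arithmetic means with a characterization of the Cauchy distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akaoka, Okamura and Otobe found that certain quasi-arithmetic means with holomorphic generators estimate the location and scale of the Cauchy distribution without bias. We ask whether this can happen for other generators or other distributions, and we consider all method-of-moments estimators built from two square-integrable moment functions. For the Cauchy distribution, we show that the bias of order $1/n$ vanishes on an open set of parameters if and only if the generator is holomorphic up to a real-linear map. We then consider location-scale families with a regular positive density, and generators which behave at infinity like the logarithm or a power with exponent in $[-1,0)$. In this class the bias of order $1/n$ can vanish identically only for the Cauchy family.

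**Contents.** 1. Introduction. 2. Converse theorem for generators. 3. Converse theorem for distributions. 4. Exact unbiasedness for the Cauchy distribution.

## 1. Introduction

The method of moments estimates a parameter by applying a function to sample averages. This function is usually nonlinear, and the estimator then has a bias of order $1/n$. With one parameter and one average, this term is a nonzero multiple of the second derivative of the function, so it vanishes on an interval only in the affine case. With two parameters and two averages, there is room for cancellation.

Akaoka, Okamura and Otobe [1] found a case of complete cancellation. They studied quasi-arithmetic means $f^{-1}(\frac1n\sum_j f(X_j))$ whose generator $f$ is holomorphic on the upper half-plane. For a Cauchy sample with location $\mu$ and scale $\sigma$, they proved that the generators $\log(x+\alpha)$ and $1/(x+\alpha)$, $\operatorname{Im}\alpha>0$, give estimators with expectation exactly $\mu+\sigma i$ for $n\ge3$ and variance $O(1/n)$. Negative powers were added in [2]. Earlier, McCullagh [8] had derived the unbiasedness of the maximum likelihood estimator from Möbius equivariance.

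These results give sufficient conditions. Neither holomorphy nor the Cauchy distribution is needed in order to obtain a consistent estimator of this form (Example 1.2). It is therefore natural to ask whether they are needed for unbiasedness. We have not found this question in the literature.

We show that both are needed. Theorem 2.1 concerns the Cauchy distribution and an arbitrary square-integrable generator. It states that the vanishing of the bias of order $1/n$, the rotation invariance of the limit law, and the holomorphy of the generator up to a real-linear map are equivalent. Theorem 3.2 lets the distribution vary too. Under a condition on the generator at infinity, which all the unbiased examples above satisfy, the vanishing of the same term forces the distribution to be Cauchy.

The closest known characterizations are due to Okamura [9, Theorems 2.1 and 3.1]. They state that a distribution is Cauchy if its Möbius or Mellin transform agrees with that of a Cauchy distribution on a set with an accumulation point. The last step of our proof is a uniqueness statement of that kind. However, we prescribe no transform. Each distribution is given its own consistent estimator, and the work lies in solving the nonlinear equation which says that this estimator has no bias of order $1/n$. For a characterization by projective invariance, see Knight [7].

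### 1.1. Framework

Let $\mathbb H$ be the open upper half-plane, and identify $\mathbb C$ with $\mathbb R^2$. Logarithms and powers on $\overline{\mathbb H}\setminus\{0\}$ are taken with argument in $[0,\pi]$. Let $Z$ be a random variable with density $p$. For $\theta=\mu+\sigma i\in\mathbb H$, under $P_\theta$ the variables $X_1,X_2,\dots$ are independent copies of $\mu+\sigma Z$, with density $p_\theta$. We write $C(c)$ for the Cauchy distribution with location $\operatorname{Re}c$ and scale $\operatorname{Im}c$. The letter $C$ alone denotes a constant which may change from line to line.

The following is assumed throughout.

**Assumption 1.1.** There is $\delta\in(0,1]$ with the following properties.

(i) The density $p$ is positive and $C^3$, and $|p^{(k)}(z)|\le C(1+|z|)^{-1-\delta-k}$ for $0\le k\le3$.

(ii) The generator $f:\mathbb R\to\mathbb C$ is a Borel function with $\int|f(x)|^2(1+|x|)^{-1-\delta}dx<\infty$, and
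$$F(\theta):=E_\theta[f(X_1)]$$
is injective on $\mathbb H$.

The normal, logistic, Gumbel and Student densities satisfy (i). For the Cauchy density we can take $\delta=1$, and the integrability in (ii) then says only that $f(X_1)\in L^2$. We let
$$M_n:=F^{-1}\Big(\frac1n\sum_{j=1}^nf(X_j)\Big)$$
when the average lies in $F(\mathbb H)$. Otherwise $M_n$ may be defined in any measurable way.

Suppose that $f$ extends to a homeomorphism from $\overline{\mathbb H}$, with finitely many real points removed, onto a convex set. By the law of large numbers, its quasi-arithmetic mean is consistent for $\theta$ if and only if the extension equals $F$ on $\mathbb H$. Thus our framework contains all such consistent means. Composing $f$ with an invertible real-affine map does not change the estimator.

**Example 1.2.** (i) If $Z\sim C(i)$, then $F$ is the Poisson integral of $f$. By the Radó–Kneser–Choquet theorem [4, Section 3.1], the Poisson integral of any homeomorphism from $\mathbb R\cup\{\infty\}$ onto the boundary of a bounded convex domain maps $\mathbb H$ homeomorphically onto that domain. Each such $f$ gives a consistent quasi-arithmetic mean.

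(ii) The generator $f(x)=\log x$ is admissible for every $p$ as in Assumption 1.1 (i). Indeed, $\operatorname{Im}F=\pi P(Z<-\mu/\sigma)$ determines $\mu/\sigma$, and then $\operatorname{Re}F$ determines $\sigma$.

Differentiation under the integral sign shows that $F$ is $C^2$. We call $\theta$ *regular* if the derivative $DF(\theta)$ is invertible. By injectivity and the constant rank theorem, the regular points form a dense open set. At a regular point, let
$$W:=f(X_1)-F(\theta),\qquad \psi:=(DF)^{-1}W,\qquad \beta(\theta):=-\tfrac12(DF)^{-1}E_\theta\big[D^2F[\psi,\psi]\big].$$
By the delta method, $\sqrt n(M_n-\theta)\Rightarrow N(0,\operatorname{Cov}\psi)$. The next statement is the classical expansion of the bias (see, e.g., [10]), proved here under second moments only.

**Proposition 1.3** (first-order bias). *Let $\theta$ be regular and $D_n:=\frac1n\sum_jf(X_j)-F(\theta)$. For all small $\epsilon>0$,*
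$$\lim_{n\to\infty}nE_\theta\big[M_n-\theta,\ |D_n|<\epsilon\big]=\beta(\theta).$$
*If $E_\theta|M_n-\theta|^2=O(1/n)$ as $n\to\infty$, then $n(E_\theta[M_n]-\theta)\to\beta(\theta)$.*

*Proof.* The variables $n|D_n|^2$ have mean $E_\theta|W|^2$ and converge in distribution to a variable with the same mean. So they are uniformly integrable, and
$$E_\theta\big[|D_n|^k,\ |D_n|\ge\eta\big]=o(1/n),\qquad k=0,1,2,\quad\eta>0.$$
Apply Taylor's formula to $\Phi=F^{-1}$ at $F(\theta)$. The linear term and the remainder contribute $o(1/n)$, so the limit is $\frac12E_\theta[D^2\Phi[W,W]]$. Differentiating $\Phi\circ F=\mathrm{id}$ twice gives
$$D^2\Phi[W,W]=-(DF)^{-1}D^2F[\psi,\psi],\tag{1.1}$$
which proves the first assertion. Under the additional hypothesis, the event $\{|D_n|\ge\epsilon\}$ contributes $O(n^{-1/2})\,o(n^{-1/2})$ by the Cauchy–Schwarz inequality. ∎

**Definition 1.4.** We say that $(M_n)_n$ is *unbiased to first order* on an open set $O$ if $\beta=0$ at every regular point of $O$.

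This holds in particular if, for each $\theta\in O$, the estimator $M_n$ is unbiased for large $n$ and has variance $O(1/n)$.

We treat generators in Section 2 and distributions in Section 3. In Section 4 we return to finite samples.

## 2. Converse theorem for generators

In this section $Z\sim C(i)$.

**Theorem 2.1** (characterization of holomorphic generators). *The following are equivalent.*

*(a) $(M_n)_n$ is unbiased to first order on some nonempty open set.*

*(b) The limit law of $\sqrt n(M_n-\theta)$ is rotation invariant at all regular points of some nonempty open set.*

*(c) There is an invertible real-linear map $L$ such that $LF$ is holomorphic on $\mathbb H$.*

*In this case (a) and (b) hold on the whole of $\mathbb H$.*

The implication from (c) to (b) is essentially [1, Proposition 4.1 (ii)]. For its converse we study the determinant of the covariance matrix of $f(X_1)$ as a function of $\theta$.

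*Proof.* Since $F$ is harmonic, we can write $F=g+\overline h$ with $g$ and $h$ holomorphic on $\mathbb H$. Let $\kappa(\theta):=E_\theta[\psi^2]$. It is continuous on the regular set, and the limit law is rotation invariant exactly when $\kappa=0$. Since $\partial\bar\partial F=0$,
$$E_\theta\big[D^2F[\psi,\psi]\big]=g''\kappa+\overline{h''\kappa}.\tag{2.1}$$
Hence (b) implies (a), on the same set.

(1) We show that (a) implies (b). Suppose that $\kappa\ne0$ at a regular point of the open set in (a). By (2.1), $|g''|=|h''|$ near this point. Therefore $h''=-e^{2i\gamma}g''$ on $\mathbb H$ for a real constant $\gamma$, and
$$u:=\operatorname{Re}(e^{i\gamma}F)=\operatorname{Re}(e^{i\gamma}g+e^{-i\gamma}h)$$
is an affine function of $(\mu,\sigma)$.

For fixed $\theta$ and $R\ge1$,
$$\frac{p_{R\theta}(x)}R=\frac{\sigma}{\pi|x-R\theta|^2}\le\frac C{1+x^2}.$$
Dominated convergence gives $u(R\theta)/R\to0$ as $R\to\infty$. So $u$ is constant, which contradicts the existence of regular points.

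(2) We show that (b) implies (c). Let $O$ be a disc of regular points on which $\kappa=0$. Put
$$N:=E_\theta|W|^2,\qquad K:=E_\theta[W^2],\qquad V:=N^2-|K|^2=4\det\operatorname{Cov}(W).$$
We have $N>0$ because $f$ is not a.e. constant. The functions $E_\theta|f(X_1)|^2$ and $E_\theta[f(X_1)^2]$ are harmonic, so
$$\partial\bar\partial N=-(|g'|^2+|h'|^2),\qquad\partial\bar\partial K=-2g'\overline{h'}.\tag{2.2}$$
Since $W=g'\psi+\overline{h'\psi}$ and $\kappa=0$, we also have on $O$
$$N=(|g'|^2+|h'|^2)E_\theta|\psi|^2,\qquad K=2g'\overline{h'}\,E_\theta|\psi|^2.\tag{2.3}$$

Replacing $f$ by $Lf$, with $L$ real-linear and invertible, leaves $\psi$ unchanged. It multiplies $V$ by $(\det L)^2$ and the Wronskian $g'h''-g''h'$ by $\det L$.

We claim that the Wronskian vanishes on $O$. If not, shrink $O$ so that it has no zero there. Fix any $\theta_0\in O$, and choose $L$ so that $g'(\theta_0)=1$ and $h'(\theta_0)=0$. Near $\theta_0$ let $\omega:=h'/g'$. Then $\omega(\theta_0)=0$ and $\omega'(\theta_0)\neq0$, and (2.3) gives
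$$K=\frac{2N}{1+|\omega|^2}\,\overline\omega.$$
Applying $\partial\bar\partial$ at $\theta_0$ and using (2.2), we get $0=2\,\partial N(\theta_0)\,\overline{\omega'(\theta_0)}$. Thus $\nabla N(\theta_0)=0$. As $K(\theta_0)=0$, it follows that at $\theta_0$
$$\nabla V=0,\qquad\partial\bar\partial V=-2N-|\partial K|^2-|\bar\partial K|^2<0.$$
Both conclusions are unaffected by the choice of $L$, so they hold for the original $V$ at every point of $O$. But a function cannot be constant on $O$ and have a negative Laplacian there. This proves the claim.

Now make the same normalization at one point. Then $\omega'=0$ and $\omega(\theta_0)=0$, so $h'$ vanishes near $\theta_0$ and hence on $\mathbb H$. This is (c).

(3) Assume (c). We may take $F$ to be holomorphic. It is injective, so all points are regular. Let $\tau$ be a Möbius map from the unit disc onto $\mathbb H$ with $\tau(0)=\theta$. Then $X_1=\tau(\zeta)$ with $\zeta$ uniform on the circle. The Poisson integral of $f\circ\tau$ is holomorphic, so the Fourier series of $W\in L^2$ contains only positive powers of $\zeta$. Hence $E_\theta[W^2]=0$, and $\kappa=E_\theta[W^2]/F'(\theta)^2=0$ for every $\theta$. ∎

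## 3. Converse theorem for distributions

In this section $p$ is any density as in Assumption 1.1. For $0\le a\le1$ let
$$\phi(z):=z^{-a}\quad(a>0),\qquad\phi(z):=\log z\quad(a=0).$$

**Definition 3.1.** The generator $f$ is *of type $a$* if, after composition with an invertible real-affine map, it satisfies the following.

(i) For $0\le a<1$: $f(x)=\phi(x)+r(x)$, where $r(x)=o(|x|^{-a})$ as $|x|\to\infty$.

(ii) For $a=1$: $f(x)=1/(x+i)+r(x)$, where $r\in L^1\cap L^2$ and $\int r\,dx=0$.

For $0<a<1$ this says that $f(x)=e_0+|x|^{-a}(e_\pm+o(1))$ as $x\to\pm\infty$, with $e_+$ and $e_-$ linearly independent over $\mathbb R$.

Type 1 contains every generator $f(x)=e_0+e/x+O(x^{-2})$, $e\ne0$, whose values lie on one side of the line $e_0+\mathbb Re$. To see this, map $e$ to $1$ and $\mathrm{p.v.}\!\int(f-e_0)\,dx$ to $-\pi i$. In particular it contains every regular $C^2$ parametrization of a closed convex curve by $\mathbb R\cup\{\infty\}$.

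For $\alpha\in\mathbb H$, the generator $\phi(x+\alpha)$ of [1, 2] is of type $a$.

**Theorem 3.2** (characterization of the Cauchy distribution). *Let $f$ be of type $a$ for some $a\in[0,1]$. Then $(M_n)_n$ is unbiased to first order on $\mathbb H$ if and only if there are $c\in\mathbb H$ and an invertible real-linear map $L$ such that $Z\sim C(c)$ and $LF$ is a holomorphic function of $\mu+c\sigma$.*

*In particular, if for every $\theta$ the estimator $M_n$ is unbiased for large $n$ and has variance $O(1/n)$, then $Z$ has a Cauchy distribution.*

If $Z\sim C(c)$, then $X_1\sim C(\mu+c\sigma)$, and the real-linear change of parameter $\theta\mapsto\mu+c\sigma$ preserves the condition $\beta=0$. By Theorem 2.1, it therefore suffices to show that first-order unbiasedness makes $Z$ Cauchy. We first let $\theta$ tend to infinity along rays, which leaves an equation for $p$. We then solve this equation, by different methods for $a\ge1/2$ and $a<1/2$.

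For the rest of the section, $(M_n)_n$ is unbiased to first order on $\mathbb H$ and $f$ is normalized as in Definition 3.1. This $f$ satisfies the integrability in Assumption 1.1 (ii) for every positive $\delta$, so we may assume that $\delta<1$.

### 3.1. Scaling limit

Let $\Gamma(\zeta):=E[\phi(\zeta+Z)]$ for $\zeta\in\mathbb H$. This function is holomorphic.

**Lemma 3.3.** *(i) $\Gamma$, $\Gamma'$ and $\Gamma''$ extend continuously to $\overline{\mathbb H}$.*

*(ii) If $\Gamma(\zeta)=\phi(\zeta+c)$ on $\mathbb H$ for some $c\in\mathbb H$, then $Z\sim C(c)$.*

*Proof.* (i) We have $\Gamma^{(k)}(t+i\eta)=(-1)^k\int\phi(x+i\eta)p^{(k)}(x-t)\,dx$. If $a<1$, dominated convergence applies. If $a=1$, it applies after one more integration by parts, which replaces $\phi$ by the logarithm.

(ii) Differentiation gives $E[(\zeta+Z)^{-a-1}]=(\zeta+c)^{-a-1}$. On $\mathbb H$, the function $z^{-a-1}$ is a nonzero constant multiple of $\int_0^\infty s^ae^{isz}ds$. By uniqueness of Laplace transforms, $E[e^{isZ}]=e^{isc}$ for $s>0$. ∎

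Define
$$F_\infty(\theta):=\sigma^{-a}\Gamma(\mu/\sigma)\quad(a>0),\qquad F_\infty(\theta):=\log\sigma+\Gamma(\mu/\sigma)\quad(a=0).$$
By Lemma 3.3 (i), the function $\theta\mapsto E_\theta[\phi(X_1+i\eta)]$ and its derivatives of order at most two converge to those of $F_\infty$ as $\eta\downarrow0$. Let $A_\infty$ be the adjugate matrix of $DF_\infty$.

**Lemma 3.4.** *For every $\theta\in\mathbb H$,*
$$E\big[D^2F_\infty[A_\infty W_\infty,A_\infty W_\infty]\big]=0.\tag{3.1}$$
*Here $W_\infty=\phi(\mu+\sigma Z)-F_\infty(\theta)$ if $a<1/2$. If $a\ge1/2$, then $W_\infty$ is a centered random vector whose covariance matrix $S$ is nonsingular and does not depend on $\theta$.*

*Proof.* Let $A$ be the adjugate of $DF$. At regular points $\beta=0$ gives
$$E_\theta\big[D^2F[AW,AW]\big]=0,\tag{3.2}$$
and by continuity this holds on all of $\mathbb H$. The left side is a polynomial in the entries of $DF$, $D^2F$ and $\operatorname{Cov}(W)$, and it is linear in $\operatorname{Cov}(W)$.

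Let $f_R(x):=R^af(Rx)$ for $a>0$, and $f_R(x):=f(Rx)-\log R$ for $a=0$. Let $F_R(\theta):=E_\theta[f_R(X_1)]$. Equation (3.2) for $f$ at $R\theta$ is the same as (3.2) for $f_R$ at $\theta$. We fix $\theta$ and let $R\to\infty$.

We first show that $F_R$, $DF_R$ and $D^2F_R$ converge to $F_\infty$, $DF_\infty$ and $D^2F_\infty$ at $\theta$. Let $q$ be a derivative of $p_\theta$ with respect to $(\mu,\sigma)$ of order at most two. It is continuous and $|q(x)|\le C(1+|x|)^{-1-\delta}$.

Suppose that $a<1$. For each $\epsilon>0$ we have $|r(x)|\le\epsilon|x|^{-a}+r_\epsilon(x)$ with $r_\epsilon\in L^1$, and also $r_\epsilon\in L^2$ if $a<1/2$. Hence
$$\int|f_R-\phi||q|\,dx\le C\epsilon+CR^{a-1}\|r_\epsilon\|_1,$$
which gives the convergence. If $a=1$, then $f_R(x)=(x+i/R)^{-1}+Rr(Rx)$, and the convergence follows from $\int Rr(Rx)q(x)\,dx\to q(0)\int r\,dx=0$.

We turn to the covariance matrices. If $a<1/2$, then
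$$\int|f_R-\phi|^2p_\theta\,dx\le C\epsilon^2+CR^{2a-1}\|r_\epsilon\|_2^2,$$
so $\operatorname{Cov}(f_R(X_1))\to\operatorname{Cov}(W_\infty)$.

For $a\ge1/2$, regard $f$ as a column vector and write
$$R^{1-2a}E_\theta\big[f_R(X_1)f_R(X_1)^{\mathsf T}\big]=\int f(y)f(y)^{\mathsf T}p_\theta(y/R)\,dy.$$
If $a>1/2$, then $f\in L^2(\mathbb R)$, and the right side tends to $p_\theta(0)S$ with $S=\int ff^{\mathsf T}dy$. This matrix is nonsingular, since otherwise $F$ would take values in a line. If $a=1/2$, then $|y|^{1/2}f(y)$ tends to $1$ as $y\to+\infty$ and to $-i$ as $y\to-\infty$. The right side is then $(p_\theta(0)S+o(1))\log R$, with $S$ the identity matrix.

In both cases $F_R(\theta)$ stays bounded. So $\operatorname{Cov}(f_R(X_1))$, divided by $R^{2a-1}$ or by $\log R$, tends to $p_\theta(0)S$. Since $p_\theta(0)>0$, we obtain (3.1). ∎

### 3.2. Möbius transformations and powers with $a\ge1/2$

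In this case (3.1) says that the inverse of $F_\infty$ is harmonic in suitable linear coordinates.

We first note that $\Gamma$ is bounded on $\mathbb H$. For $a<1$ this follows from the boundedness of $p$. For $a=1$, subtracting $p(-t)$ from $p(x-t)$ on $|x|\le1$ gives $|\Gamma|\le1+2\|p'\|_\infty+\pi\|p\|_\infty$. By dominated convergence,
$$(iy)^a\,\Gamma(iy)\to1,\qquad y\to+\infty.\tag{3.3}$$
For real $t$, the number $\operatorname{Im}\Gamma(t)$ equals $-\sin(\pi a)E[|t+Z|^{-a},\,Z<-t]$ if $a<1$, and $-\pi p(-t)$ if $a=1$. So $\Gamma(t)\neq0$.

The Jacobian of $F_\infty$ at $t+i$ is $a\operatorname{Im}(\overline{\Gamma(t)}\Gamma'(t))$. If it vanished for all $t$, then $\arg\Gamma$ would be constant on $\mathbb R$. By reflection and Liouville's theorem $\Gamma$ would be constant, contrary to (3.3). So the Jacobian is nonzero at some point $t_0+i$.

Near this point let $w:=S^{-1/2}F_\infty(\theta)$, which is nonzero, and let $\theta=\Phi(w)$ be the local inverse. The vector $S^{-1/2}W_\infty$ has identity covariance, so (3.1) and the identity (1.1) give $\Delta\Phi=0$. Moreover $\Phi(sw)=s^{-1/a}\Phi(w)$ for real $s$ near $1$.

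In the local conformal coordinate $u=w^{-1/a}$, the map $\Phi$ is thus harmonic and of the form $|u|\chi(\arg u)$. Hence $\chi''+\chi=0$, that is, $\Phi$ is real-linear in $u$. It is also invertible, so $u$ is a constant multiple of $\mu+c\sigma$ for some $c\notin\mathbb R$. Applying $S^{1/2}$ to $w=u^{-a}$, we find constants $c_1,c_2$ such that
$$\Gamma(t)=c_1(t+c)^{-a}+c_2(t+\overline c)^{-a}$$
for real $t$ near $t_0$, with continuous branches of the powers. By interchanging the terms, we may assume that $c\in\mathbb H$.

The right side continues holomorphically to $\mathbb H$ minus the upward vertical ray from $-\overline c$. By reflection and the identity theorem, it equals $\Gamma$ there. Since $\Gamma$ is bounded near $-\overline c$, we have $c_2=0$. By (3.3), $c_1=1$. Lemma 3.3 (ii) now proves Theorem 3.2 for $a\ge1/2$. ∎

### 3.3. Geometric means and powers with $a<1/2$

Here the covariance in (3.1) depends on $p$, and the equation is nonlocal. We solve it by a contraction argument on a half-line.

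The set $\phi(\mathbb H)$ is a strip or a convex sector. Since $p>0$, it contains $\Gamma(\overline{\mathbb H})$. So we can define
$$\Psi:=\phi^{-1}\circ\Gamma:\overline{\mathbb H}\to\mathbb H,\qquad\rho:=\Psi\,\phi'(\Psi),\qquad G:=\Gamma'/\rho=\Psi'/\Psi.$$
Thus $\rho=-a\Gamma$ if $a>0$, and $\rho=1$ if $a=0$. Our aim is to show that $\Psi'=1$.

**Lemma 3.5.** *As $\zeta\to\infty$ in $\overline{\mathbb H}$,*
$$\Psi(\zeta)/\zeta=1+O(|\zeta|^{-\delta}),\qquad\Psi'(\zeta)=1+O(|\zeta|^{-\delta}).$$

*Proof.* Let $|q(z)|\le C|z|^{-1-\delta}$. The substitution $z=|\zeta|y$ gives
$$\int|\phi(\zeta+z)-\phi(\zeta)||q(z)|\,dz\le C|\zeta|^{-a-\delta}\sup_{v\in\overline{\mathbb H},\,|v|=1}\int\frac{|\phi(v+y)-\phi(v)|}{|y|^{1+\delta}}\,dy.$$
The supremum is finite because $a<1$ and $0<\delta<1$. Taking $q=p$, we get $\Gamma(\zeta)=\phi(\zeta)+O(|\zeta|^{-a-\delta})$, which gives the first assertion.

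Next take $q=(zp)'$, whose integral is zero. On $\mathbb H$ we have $\rho(\zeta)=E[(\zeta+Z)\phi'(\zeta+Z)]$, so integration by parts yields
$$\zeta\Gamma'(\zeta)-\rho(\zeta)=\int\phi(\zeta+z)\,(zp(z))'\,dz=O(|\zeta|^{-a-\delta}).$$
This bound extends to $\overline{\mathbb H}$ by continuity. Dividing by $\rho$ gives $\zeta\Psi'/\Psi=1+O(|\zeta|^{-\delta})$. ∎

For $\zeta\in\overline{\mathbb H}$ let $K(\zeta):=E[\phi(\zeta+Z)^2]-\Gamma(\zeta)^2$.

**Lemma 3.6.** *For all large real $t$, we have $|\Psi''(t)|\le Ct^{2a-1-\delta}|K(t)|$.*

*Proof.* (1) We rewrite (3.1) at $\theta=t+i$, using the vectors $\theta$ and $1$ as a basis of $\mathbb R^2$. We have $DF_\infty[\theta]=\rho$ and $DF_\infty[1]=\rho G$. Since $DF_\infty$ is homogeneous of degree $-a-1$,
$$D^2F_\infty[\theta,\theta]=-(a+1)\rho,\qquad D^2F_\infty[\theta,1]=-(a+1)\rho G.$$
Also $D^2F_\infty[1,1]=\Gamma''=\rho\big(\Psi''/\Psi-(a+1)G^2\big)$.

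Let $U:=W_\infty/\rho$, $\xi_1:=\operatorname{Im}(\overline UG)$ and $\xi_2:=\operatorname{Im}U$. By Cramer's rule, $A_\infty W_\infty=-|\rho|^2\xi$ with $\xi=\xi_1\theta+\xi_2$. Moreover $\xi_1+\xi_2G=(\operatorname{Im}G)U$, and
$$D^2F_\infty[\xi,\xi]=\rho\Big(\xi_2^2\,\frac{\Psi''}\Psi-(a+1)(\xi_1+\xi_2G)^2\Big).$$
Thus (3.1) becomes
$$E\big[(\operatorname{Im}U)^2\big]\frac{\Psi''}\Psi=(a+1)(\operatorname{Im}G)^2\frac K{\rho^2}.\tag{3.4}$$

(2) We show that $E[(\operatorname{Im}U)^2]>0$ and that
$$(\operatorname{Im}G)^2\le Ct^{-2-\delta}E\big[(\operatorname{Im}U)^2\big].\tag{3.5}$$
Let $Y_\pm:=|t+Z|^{-a}\mathbf 1\{\pm(t+Z)>0\}$ and $m_\pm(t):=E[Y_\pm]$. For $a>0$ we have $\phi(t+Z)=Y_++e^{-i\pi a}Y_-$. For $a=0$ we have $\operatorname{Im}\phi(t+Z)=\pi Y_-$ and $Y_++Y_-=1$. In both cases,
$$\operatorname{Im}U=\lambda(m_+Y_--m_-Y_+),\qquad\operatorname{Im}G=\lambda(m_+m_-'-m_-m_+'),$$
where $\lambda=\sin(\pi a)/(a|\Gamma|^2)$ or $\lambda=\pi$, respectively. As $Y_+Y_-=0$,
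$$E\big[(\operatorname{Im}U)^2\big]\ge\lambda^2m_+^2E[Y_-^2]>0.$$

We have $|m_+'/m_+|\le C/t$. For $a=0$ this follows from $m_+\to1$ and $m_+'=p(-t)$. For $a>0$, the number $m_+$ is a fixed real-linear function of $\Gamma$, and Lemma 3.5 gives $m_+\sim t^{-a}$ and $m_+'=O(t^{-a-1})$.

To bound $m_-'$ we use Glaeser's argument [5]. For $|z|\ge1$ and $|y|\le|z|/2$, Taylor's formula gives
$$0\le p(z+y)\le p(z)+yp'(z)+Cy^2|z|^{-3-\delta}.$$
Take $|y|=\epsilon\,(p(z)|z|^{3+\delta})^{1/2}$ with sign opposite to that of $p'(z)$. This is allowed for a small fixed $\epsilon$, and it gives $p'(z)^2/p(z)\le C|z|^{-3-\delta}$. Since $m_-'=-\int_{-\infty}^0|x|^{-a}p'(x-t)\,dx$, the Cauchy–Schwarz inequality yields
$$(m_-')^2\le E[Y_-^2]\int_{-\infty}^{-t}\frac{(p')^2}p\,dz\le Ct^{-2-\delta}E[Y_-^2].$$
Similarly, $m_-^2\le E[Y_-^2]P(Z<-t)\le Ct^{-\delta}E[Y_-^2]$. These estimates prove (3.5).

The lemma follows from (3.4) and (3.5), because $|\Psi|$ is of order $t$ and $|\rho|$ is of order $t^{-a}$. ∎

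By Lemma 3.5, $\Lambda(T):=\sup_{t\ge T}t^\delta|\Psi'(t)-1|$ is finite.

**Lemma 3.7.** *There is a constant $C$ such that for all large $T$ and all $t\ge T$,*
$$|K(t)|\le C\Lambda(T)\,t^{-2a-\delta}\log t.$$

*Proof.* Let $k(s):=-s^{-a}/(aB(1-a,2a))$ for $a>0$, where $B$ is the beta function, and let $k(s):=-2\log s$ for $a=0$. For $x,y\in\mathbb H$,
$$\phi(x)^2-\phi(y)^2=\int_0^\infty k(s)\big(\phi'(x+s)-\phi'(y+s)\big)ds.$$
For $a>0$ this is the beta integral. For $a=0$ it follows by integrating the identity $\int_0^\infty(x+s)^{-2}\log s\,ds=(\log x)/x$ with respect to $x$.

Fix $\zeta\in\mathbb H$, and put $x=\zeta+Z$ and $y=\Psi(\zeta)$. Splitting the integral at $s=2|x|+2|y|+2$ shows that the integral of the absolute value is $O(\log^2(2+|Z|))$. So Fubini's theorem applies, and
$$K(\zeta)=\int_0^\infty k(s)\big(\Gamma'(\zeta+s)-\phi'(\Psi(\zeta)+s)\big)ds.\tag{3.6}$$
Let $\zeta=t+i\eta$ with $t$ fixed and $\eta\downarrow0$. The left side converges to $K(t)$ because $2a<1$. By Lemmas 3.3 and 3.5, the integrand is bounded by a constant multiple of $|k(s)|(1+s)^{-1-\delta}$. Hence (3.6) also holds for $\zeta=t$.

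Take $T$ so large that $|\Psi(t)-t|\le t/2$ for $t\ge T$. For such $t$ and all $s\ge0$, both $\Psi(t+s)$ and $\Psi(t)+s$ lie within distance $(t+s)/2$ of $t+s$. Furthermore,
$$|\Psi(t+s)-\Psi(t)-s|\le\int_t^{t+s}|\Psi'(v)-1|\,dv\le\frac{\Lambda(T)}{1-\delta}(t+s)^{1-\delta}.$$
Since $\Gamma'=\phi'(\Psi)\Psi'$, we obtain
$$|\Gamma'(t+s)-\phi'(\Psi(t)+s)|\le C\Lambda(T)(t+s)^{-a-1-\delta}.$$
Substituting this into (3.6) proves the lemma. ∎

We can now finish the proof. By Lemmas 3.6 and 3.7,
$$|\Psi''(t)|\le C\Lambda(T)\,t^{-1-2\delta}\log t,\qquad t\ge T.$$
Integrating from $t$ to $\infty$ and using $\Psi'(t)\to1$, we get
$$\Lambda(T)\le C\Lambda(T)\sup_{t\ge T}t^{-\delta}\log t,$$
where $C$ does not depend on $T$. Hence $\Lambda(T)=0$ for large $T$. So $\Psi(t)=t+c$ on a half-line, and $c\in\mathbb H$ because $\Psi$ takes values in $\mathbb H$. By reflection and the identity theorem, $\Psi(\zeta)=\zeta+c$ on $\mathbb H$. Lemma 3.3 (ii) completes the proof of Theorem 3.2. ∎

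## 4. Exact unbiasedness for the Cauchy distribution

In this section $Z\sim C(i)$. We assume that $F$ and $f$ together form a homeomorphism from $\overline{\mathbb H}$, with finitely many real points removed, onto a convex set. We let $M_n$ be its quasi-arithmetic mean.

**Theorem 4.1** (dichotomy for the bias). *(i) If condition (c) of Theorem 2.1 holds, then $E_\theta[M_n]=\theta$ whenever $M_n$ is integrable under $P_\theta$.*

*(ii) If (c) fails and $E_\theta|M_n-\theta|^2=O(1/n)$ for every $\theta$, then $n(E_\theta[M_n]-\theta)$ has a nonzero limit for Lebesgue almost every $\theta$.*

Assertion (i) extends the Cauchy integral argument of [1, Section 4] to general generators.

*Proof.* (i) We may take $F$ to be holomorphic. By invariance of domain, $F(\mathbb H)$ is the interior of the convex set above, so it is convex. Let $\tau$ be as in the proof of Theorem 2.1, and write $X_j=\tau(\zeta_j)$ with $\zeta_j$ independent and uniform on the circle. The function
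$$m(z):=F^{-1}\Big(\frac1n\sum_{j=1}^nF(\tau(z\zeta_j))\Big),\qquad|z|<1,$$
is holomorphic with values in $\mathbb H$, and $m(0)=\theta$. For each fixed $z$ on the circle, its boundary value has the same law as $M_n$. By Fubini's theorem, its boundary function is almost surely integrable.

A holomorphic function with values in a half-plane belongs to the Hardy space $H^q$ for $q<1$. A function in $H^q$ with integrable boundary values belongs to $H^1$. See [3, Theorems 3.2 and 2.11]. Hence the average of $m$ over the circle is $\theta$ almost surely. Taking expectations proves (i).

(ii) The Jacobian of $F$ is real analytic, so almost every point is regular. The function $\beta$ is real analytic on the regular set, and by Theorem 2.1 it vanishes on no open set. Its zero set is therefore null, and Proposition 1.3 gives the assertion. ∎

**Example 4.2.** Let $w=(\theta-i)/(\theta+i)$ and $F=w+\epsilon\overline w^{\,2}$ with $0<\epsilon<1/4$, and let $f$ be the boundary function. This map is harmonic, and it is injective because $\epsilon\overline w^{\,2}$ is a contraction on the disc. The boundary curve $\gamma(s)=e^{is}+\epsilon e^{-2is}$ is convex, since
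$$\operatorname{Im}(\overline{\gamma'}\gamma'')=1-8\epsilon^2+2\epsilon\cos3s>0.$$
Clearly (c) fails.

The function $\ell:=1+\epsilon-\operatorname{Re}F$ satisfies $\ell(x)\ge2/(1+x^2)$ on $\mathbb R$ and $\ell(\theta)\le3/|\theta+i|$ on $\overline{\mathbb H}$. As $\ell(M_n)=\frac1n\sum_j\ell(X_j)$, the arithmetic-geometric mean inequality gives
$$|M_n+i|\le\frac32\prod_{j=1}^n(1+X_j^2)^{1/n},$$
an estimate of the kind used in [1, Section 3]. So the fourth moments of $M_n$ are bounded for $n\ge9$. Together with Hoeffding's inequality [6] and the local Lipschitz continuity of $F^{-1}$, this gives $E_\theta|M_n-\theta|^2=O(1/n)$.

Thus this arbitrarily small perturbation of the Möbius mean has a bias of exact order $1/n$ at almost every $\theta$. At $\theta=i$, however, $DF$ is conformal and $E_\theta[W^2]=0$, so $\beta(i)=0$. The open set in Theorem 2.1 therefore cannot be replaced by a single point.

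**Remark 4.3.** (i) Theorem 2.1 needs no condition at infinity beyond square integrability. We do not know whether the condition of Definition 3.1 can be removed from Theorem 3.2.

(ii) As for every quasi-arithmetic mean, the function applied to the averages does not depend on $n$. Estimators with a correction factor depending on $n$, such as the usual unbiased estimator of a normal standard deviation, are outside our framework.
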